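# DIFFERENTIAL INEQUALITIES AND A CONVERGENCE CRITERION FOR DYNAMICAL SYSTEMS WITH WEAKLY CONTRACTIVE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Alber proved strong convergence of the system $x'=-\omega(t)(x-S(t)x)$ in a uniformly convex space, where $S(t)$ is a total asymptotically weakly contractive approximation of a nonexpansive mapping. His main theorem requires errors of order $o(p(t))$ and $\int\omega p=\infty$, where $p(t)$ is the coefficient of contractivity. Assuming that the errors vanish and $\int\omega=\infty$, we find an explicit condition on the parameters which is necessary and sufficient for all bounded trajectories of all such systems to converge strongly. It is sufficient in every Banach space and necessary already in Hilbert space. We also give tests for boundedness, and deduce that Alber's theorem holds in every Banach space with $\int\omega=\infty$ in place of $\int\omega p=\infty$. For continuous parameters and a nondecreasing modulus of continuity, we determine the exact worst-case distance to a fixed point at every time.

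**Keywords.** Differential inequalities; Dynamical systems; Exact error estimates; Total asymptotically weakly contractive approximations.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 34G20.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real Banach space, $\Omega\subseteq B$ is nonempty, closed and convex, and $\mathscr N$ is the fixed point set of a mapping $S:\Omega\to\Omega$. Such a mapping is called:

1) nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ on $\Omega$;

2) weakly contractive if $\|Sx-Sy\|\le\|x-y\|-\psi(\|x-y\|)$ on $\Omega$, where $\psi$ is continuous, increasing and vanishes only at $0$;

3) a Rakotch contraction on bounded sets if for all $R,\varepsilon>0$ there is $\theta>0$ such that $\|Sx-Sy\|\le(1-\theta)\|x-y\|$ whenever $\|x\|,\|y\|\le R$ and $\|x-y\|\ge\varepsilon$.

Class 2) is due to Alber and Guerre-Delabriere [2], and class 3) goes back to Rakotch [16]. For a mapping known only through approximations $S_n$, Alber and Verma [3, 4] studied the process

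$$x_{n+1}=(1-\omega_n)x_n+\omega_nS_nx_n. \tag{1.1}$$

Its continuous counterpart, considered by Alber in [1], is

$$x'(t)=-\omega(t)\big(x(t)-S(t)x(t)\big),\quad t\in T=[t_0,\infty),\qquad \int_{t_0}^\infty\omega(t)\,dt=\infty. \tag{1.2}$$

We take $\omega$ positive and locally integrable. A trajectory is a locally absolutely continuous function $x:T\to\Omega$ which is differentiable and satisfies (1.2) almost everywhere. As in [1], the existence of trajectories is not discussed.

The mappings $S(t):\Omega\to\Omega$ form a *total asymptotically weakly contractive approximation* of $S$ if, for $x,y\in\Omega$ and $r=\|x-y\|$,

$$\|S(t)x-Sx\|\le h(t)\eta(\|x\|)+g(t), \tag{1.3}$$

$$\|S(t)x-S(t)y\|\le(1+k(t))r-p(t)\psi(r)+l(t)\phi(r)+m(t). \tag{1.4}$$

Here $k,l,m,h,g\ge0$ tend to zero, and $p$ is positive and bounded. The functions $\psi,\phi,\eta$ are continuous and nonnegative, $\psi(0)=\phi(0)=0$, and $\eta$ is nondecreasing.

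The main convergence result of [1] is Theorem 5.1 there. It concerns a uniformly convex space, a point $x^*\in\mathscr N$, an increasing $\psi$, and $k=l=0$. It gives $x(t)\to x^*$ provided that

$$\int_{t_0}^\infty\omega(t)p(t)\,dt=\infty\qquad\text{and}\qquad\lim_{t\to\infty}\frac{m(t)+h(t)+g(t)}{p(t)}=0. \tag{1.5}$$

The proof uses the following inequality for $\lambda(t)=\|x(t)-x^*\|$:

$$\lambda'\le\omega(t)\big(-p(t)\psi(\lambda)+m(t)+\eta(\|x^*\|)h(t)+g(t)\big). \tag{1.6}$$

The other results of [1, Section 5] allow other $\psi$, $k$ and $l$ under additional restrictions. All of them keep (1.5).

Powell and Wiesnet [15] obtained rates for processes of type (1.1) in normed spaces from a discrete analogue of (1.6) with $p\equiv1$. Several of their results need contractivity only relative to the fixed point, a setting which we do not treat. For the flow of a single nonexpansive mapping see [7, 12], and for residual estimates in the presence of errors see [10].

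Inequality (1.6) uses only the operator $S(t)$ of the current moment. However, the contractivity of any one $S(\tau)$ passes to $S$ through (1.3), and from $S$ to all later operators. Taking this into account leads to a criterion and to exact estimates. The particular form of (1.4) plays no role, so we work with a general modulus.

**Definition 1.1.** The *data* are functions $\mu:T\times[0,\infty)\to[0,\infty)$ and $h,g:T\to[0,\infty)$, together with a continuous nondecreasing function $\eta\ge0$, $\eta\not\equiv0$, such that

$$E(t):=h(t)+g(t)\to0,\qquad \limsup_{t\to\infty}\sup_{0\le r\le R}\big(\mu(t,r)-r\big)\le0\quad\forall R>0. \tag{1.7}$$

Self-mappings $S,S(t)$ of $\Omega$ form an *admissible family* if (1.3) holds and

$$\|S(t)x-S(t)y\|\le\mu(t,\|x-y\|)\quad\forall x,y\in\Omega,\ t\in T. \tag{1.8}$$

Letting $t\to\infty$ shows that $S$ is then nonexpansive. The families satisfying (1.3) and (1.4) are admissible for

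$$\mu(t,r)=\max\{0,\ (1+k(t))r-p(t)\psi(r)+l(t)\phi(r)+m(t)\}. \tag{1.9}$$

If $\eta\equiv0$, one takes $h\equiv0$ and $\eta\equiv1$ instead.

**Definition 1.2.** The data satisfy *condition* (C) if for every $N\ge1$ there are $\tau\in T$ and $0<r\le1/N$ such that

$$\mu(\tau,r)<\big(1-NE(\tau)\big)r. \tag{C}$$

Our main result, Theorems 4.2 and 4.4, is the following.

> *Every bounded trajectory of every admissible family converges strongly if and only if* (C) *holds. In that case the limit is the unique fixed point of $S$.*

Condition (C) does not involve $\omega$, and neither the geometry of $B$ nor the existence of a fixed point is assumed. Theorem 4.2 also gives two tests for boundedness.

For (1.9) with $k=l=0$ and $0<\psi(r)=O(r)$ near zero, (C) is equivalent to the single requirement

$$\inf_{t\in T}\frac{m(t)+h(t)+g(t)}{p(t)}=0. \tag{1.10}$$

For bounded trajectories it replaces both conditions in (1.5). Corollary 4.5 contains all the convergence theorems of [1, Section 5]. It shows in particular that the first condition in (1.5) can be deleted from the main one.

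For continuous data with $\mu$ nondecreasing in $r$, Theorem 5.1 below gives a bound for $\|x(t)-x^*\|$ which one admissible family attains at all times simultaneously. Thus no better estimate follows from (1.3) and (1.8) by any method. Theorem 5.2 treats the process (1.1).

Several tools have earlier sources. Subdividing segments to improve a contractive condition is an idea of Boyd and Wong [8]. Stability of iterates of Rakotch-type mappings under errors is known; see, for instance, [11]. Our extremal mappings are distance functions, in the spirit of McShane's extension [14]. Bravo and Cominetti [9] used an auxiliary metric to obtain tight residual bounds for exact iterations. Lemma 4.3 adapts to continuous time the Gaussian-curve construction of Bauschke and Tung [6], which belongs to the line of examples begun in [13, 5].

## 2. Differential Inequalities

Our estimates come from inequalities of the form

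$$\lambda'(t)\le\omega(t)\big(D(t,\lambda(t))-\lambda(t)\big). \tag{2.1}$$

This section constructs the best function $D$, and Section 3 computes it for concave moduli. The convergence criterion is proved in Section 4 and the exact estimates in Section 5.

The substitution $s=t_0+\int_{t_0}^t\omega$ is a homeomorphism of $T$, locally absolutely continuous together with its inverse. It preserves (1.7) and (C) and turns $\omega$ into $1$. **All proofs in continuous time are therefore written for $\omega\equiv1$.** Unknown functions are locally absolutely continuous, and differential relations hold almost everywhere.

### 2.1 Comparison of solutions

a) We begin with the passage from vectors to norms.

**Lemma 2.1.** *If $w'=v-w$ in $B$, then $\lambda=\|w\|$ satisfies $\lambda'\le\|v\|-\lambda$.*

*Proof.* At a point where $w$ and $\lambda$ are differentiable, $w(t+s)=(1-s)w(t)+sv(t)+o(s)$. Take norms and let $s\downarrow0$. ∎

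b) The next two facts will be used to bound trajectories.

**Lemma 2.2.** (i) *Let $d_1<d_2$ and $\lambda(t_1)\le d_1$. If $\lambda'(t)\le0$ for almost all $t\ge t_1$ with $d_1\le\lambda(t)\le d_2$, then $\lambda(t)\le d_1$ for all $t\ge t_1$.*

(ii) *Let $\delta>0$, $K(t)=\int_{t_0}^t\kappa$ and $\int_{t_0}^\infty e^{-K}=\infty$. Then no nonnegative function satisfies $\lambda'\le\kappa\lambda-\delta$ on a half-line.*

*Proof.* (i) Otherwise there is an interval on which $\lambda$ stays in $[d_1,d_2]$ and rises from $d_1$ to a larger value. This contradicts $\lambda'\le0$.

(ii) The inequality gives $(\lambda e^{-K})'\le-\delta e^{-K}$, so $\lambda$ would become negative. ∎

c) Now we turn to (2.1).

**Lemma 2.3.** *Let $D(t,r)\ge0$ be Borel in $t\in T$, and continuous and nondecreasing in $r\ge0$. Suppose that $D(t,r)\le A(t)(1+r)$ with $A$ continuous. For each $\lambda_0\ge0$ the problem*

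$$\rho'=\omega(t)\big(D(t,\rho)-\rho\big),\qquad\rho(t_0)=\lambda_0, \tag{2.2}$$

*has a nonnegative solution on $T$ which majorizes every nonnegative solution of* (2.1) *with $\lambda(t_0)\le\lambda_0$.*

*Proof.* The operator

$$(Pf)(t)=\lambda_0e^{t_0-t}+\int_{t_0}^te^{s-t}D(s,f(s))\,ds$$

preserves order on nonnegative functions. Let $f_0$ solve $f_0'=A(1+f_0)-f_0$, $f_0(t_0)=\lambda_0$. Then $Pf_0\le f_0$, so $P^nf_0$ decreases to a function $\rho\ge0$. By dominated convergence $\rho=P\rho$, which is (2.2).

A solution $\lambda$ of (2.1) as in the statement satisfies $\lambda\le P\lambda$, and $\lambda\le f_0$ by Gronwall's inequality. Hence $\lambda\le P^nf_0$ for every $n$. ∎

We call this $\rho$ the *maximal solution* of (2.2).

### 2.2 The extremal right-hand side

In this subsection and in Section 3 we assume:

(R) *the functions $\mu,h,g$ are continuous, and $\mu(t,r)$ is nondecreasing in $r$.*

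Fix $a\ge0$ and put $G(t,r)=h(t)\eta(a+r)+g(t)$ and $\mu(\infty,r)=r$. On the set $[0,\infty)\times[t_0,\infty]$ we allow two kinds of steps:

- a *horizontal* step from $(r,t)$ to $(r+s,t)$, where $s\ge0$, at cost $\mu(t,s)$;
- a *vertical* step from $(r,t)$ to $(r,\infty)$ or back, where $t<\infty$, at cost $G(t,r)$.

Define

$$D(t,r)=\text{the infimum of the total costs of finite paths from }(0,\infty)\text{ to }(r,t). \tag{2.3}$$

In particular, $D(\infty,0)=0$.

**Lemma 2.4.** *For $t\in T$ and $r,s\ge0$,*

$$0\le D(t,r+s)-D(t,r)\le\mu(t,s),\qquad|D(t,r)-D(\infty,r)|\le G(t,r). \tag{2.4}$$

*Moreover, $D$ satisfies the hypotheses of Lemma 2.3.*

*Proof.* The upper bounds follow by appending one step to a path, and this argument also gives $D(\infty,r+s)\le D(\infty,r)+s$. Multiplying all first coordinates of a path by a number in $[0,1]$ does not increase its cost. So $D(t,\cdot)$ is nondecreasing.

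Splitting a path at its last vertical step, we obtain

$$D(t,r)=\inf\Big\{D(\infty,q)+G(t,q)+\sum_i\mu(t,s_i):\ q,s_i\ge0,\ q+\sum_is_i=r\Big\},$$

where the sums are finite and may be empty. Thus $D(\cdot,r)$ is an infimum of continuous functions, and hence is Borel. Replacing $q$ by $q+s$ gives

$$D(t,r+s)\le D(t,r)+s+\max_{0\le q\le r}\big(G(t,q+s)-G(t,q)\big).$$

Since $\eta$ is uniformly continuous on compact intervals, $D(t,\cdot)$ is continuous. Finally, taking $q=0$ and $\lceil r\rceil$ steps of length at most $1$ gives $D(t,r)\le G(t,0)+(1+r)\mu(t,1)$. ∎

## 3. Differential Inequality (2.1) with a Concave Modulus

In addition to (R), suppose in this section that $h\equiv0$ and that $\mu(t,\cdot)$ is concave. Put

$$\sigma(r)=\inf_{\tau\in T}\big(\mu(\tau,r)+2g(\tau)\big),\qquad\Psi(r)=r-\sigma(r). \tag{3.1}$$

The function $\sigma$ is concave and nondecreasing, and $0\le\sigma(r)\le r$ by (1.7). Therefore $\Psi$ is convex, nondecreasing and Lipschitz, with $\Psi(0)=0$.

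**Lemma 3.1.** *We have $D(t,r)=g(t)+\min\{\mu(t,r),\sigma(r)\}$. Thus* (2.2) *reads*

$$\rho'=\omega(t)\Big(g(t)-\max\{\rho-\mu(t,\rho),\ \Psi(\rho)\}\Big). \tag{3.2}$$

*Proof.* The two paths

$$(0,\infty),(0,t),(r,t)\qquad\text{and}\qquad(0,\infty),(0,\tau),(r,\tau),(r,\infty),(r,t)$$

give the upper bound.

For the lower bound let $f=\min\{\mu(t,\cdot),\sigma\}$. The functions $f$ and $\mu(\tau,\cdot)$ are nonnegative and concave, hence subadditive, and $f(0)=\sigma(0)=0$. Split a path into horizontal steps at level $\infty$, completed excursions from that level, and a final part leading to level $t$.

A piece of the first two kinds which advances the first coordinate by $s$ costs at least $\sigma(s)\ge f(s)$. The final part, if it advances by $s$, costs at least $g(t)+f(s)$. The total is therefore at least $g(t)+f(r)$. ∎

Up to a factor of $3$, the modulus matters only through the time-independent function $\Psi$.

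**Lemma 3.2.** *Let $\bar\rho'=\omega(t)\big(g(t)-\Psi(\bar\rho)\big)$ and $\bar\rho(t_0)=\lambda_0$. Then $\bar\rho/3\le\rho\le\bar\rho$ on $T$.*

*Proof.* By (3.2), $\rho'\le g-\Psi(\rho)$. The function $\Delta(r)=r-\mu(t,r)$ is convex and $\Delta(0)\le0$. Hence

$$3\Delta(r)\le\Delta(3r)\le\Psi(3r)+2g(t).$$

Also $3\Psi(r)\le\Psi(3r)$. So (3.2) gives $(3\rho)'\ge g-\Psi(3\rho)$. Both bounds now follow by comparison, since $\Psi$ is Lipschitz. ∎

Consider now the power data in (1.9):

$$\begin{gathered}t_0=1,\quad\omega\equiv1,\quad k=l=h=0,\quad p=t^{-\alpha},\quad g=t^{-\beta},\quad m=t^{-\gamma},\\ \psi(r)=\int_0^r\min\{s,1\}^{\nu-1}ds,\end{gathered} \tag{3.3}$$

where $\alpha,\beta,\gamma>0$ and $\nu\ge1$. They satisfy the assumptions of this section, and $\psi(r)=r^\nu/\nu$ on $[0,1]$.

**Lemma 3.3.** *Let $d=\min\{\beta,\gamma\}>\alpha$, and set*

$$n=\frac{\nu d}{d-\alpha},\qquad q=\min\Big\{\frac\beta n,\ \frac1{n-1}\Big\}.$$

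*Then there are constants $c,C>0$ such that $ct^{-q}\le\rho(t)\le Ct^{-q}$ for $t\ge2$.*

*Proof.* We have $\Psi(r)=\sup_{\tau\ge1}\big(\tau^{-\alpha}\psi(r)-\tau^{-\gamma}-2\tau^{-\beta}\big)$. Let $0<r\le1$. The expression in brackets can be positive only if $\tau^{d-\alpha}>1/\psi(r)$, so $\Psi(r)\le\psi(r)^{d/(d-\alpha)}\le r^n$. The choice $\tau^{d-\alpha}=6/\psi(r)$ gives $\Psi(r)\ge c_1r^n$ with $c_1>0$.

Since $g>0$, we have $\bar\rho(t)>0$ for $t>1$. For each $\varepsilon>0$ and all large $t$, we have $\bar\rho'\le-\Psi(\varepsilon)/2$ wherever $\bar\rho\ge\varepsilon$. Hence $\bar\rho\to0$, and for large $t$

$$t^{-\beta}-\bar\rho^{\,n}\le\bar\rho'\le t^{-\beta}-c_1\bar\rho^{\,n}.$$

Note that $n>1$ and $qn=\min\{\beta,q+1\}$. Consequently $At^{-q}$ is a supersolution of $y'=t^{-\beta}-c_1y^n$ when $A$ is large, and a subsolution of $y'=t^{-\beta}-y^n$ when $A$ is small. Comparison and Lemma 3.2 finish the proof. ∎

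Two particular cases show the gain over (1.6).

1. Let $\nu=2$, $\alpha=1/2$ and $\beta=\gamma=3$. Then $q=5/7$. A positive solution of (1.6) taken with equality satisfies $\lambda'\ge-\frac12t^{-1/2}\lambda^2$, so it decays no faster than $t^{-1/2}$.

2. Let $\nu=1$, $\alpha=2$ and $\beta=\gamma=3$. Then $q=1/2$. Here $\int p<\infty$, and a positive solution of (1.6) taken with equality does not tend to zero at all.

## 4. Dynamical Systems with Weakly Contractive Approximations: The Criterion

Assumption (R) is not used in this section. Put $M(R)=\max\{1,\eta(R)\}$, so that $\|S(t)x-Sx\|\le M(R)E(t)$ for $\|x\|\le R$.

**Lemma 4.1.** *Assume* (C). *For every $N\ge1$ there is $\theta_N\in(0,1)$ such that, for every admissible family and every $R>0$,*

$$\|Sx-Sy\|\le(1-\theta_N)\|x-y\|\quad\text{if }\ \|x\|,\|y\|\le R\ \text{ and }\ \|x-y\|\ge\frac{8M(R)}N. \tag{4.1}$$

*In particular, $S$ is a Rakotch contraction on bounded sets.*

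*Proof.* Take $\tau$ and $r$ from (C), and write $\mu(\tau,r)=(1-\theta)r$. Then $NE(\tau)<\theta\le1$.

Let $d=\|x-y\|$ and $n=\lfloor d/r\rfloor$. Since $d\ge r$, we have $nr\ge d/2$. Let $z$ be the point of the segment $[x,y]$ at distance $nr$ from $x$. Apply (1.8) at time $\tau$ to $n$ equal parts of $[x,z]$, and apply (1.3) only at the two endpoints. This gives

$$\|Sx-Sz\|\le(1-\theta)nr+2M(R)E(\tau)\le(1-\theta)nr+\frac{\theta d}4.$$

Adding $\|Sz-Sy\|\le d-nr$, we obtain $\|Sx-Sy\|\le(1-\theta/4)d$. Take $\theta_N=\theta/4$. ∎

Since $S$ is nonexpansive, it follows that for all $R,\varepsilon>0$ there is $\theta\in(0,1)$ with

$$\|Sx-Sy\|\le(1-\theta)\|x-y\|+\theta\varepsilon\qquad\text{for }\|x\|,\|y\|\le R. \tag{4.2}$$

**Theorem 4.2.** *Assume* (C). *Let $x(t)$ be a trajectory of* (1.2) *for an admissible family in an arbitrary Banach space.*

(i) *If $x(t)$ is bounded, then $S$ has a unique fixed point $x^*$, and $x(t)\to x^*$ strongly.*

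(ii) *If $\mathscr N\ne\emptyset$, then either $x(t)$ is bounded or $\|x(t)\|\to\infty$.*

(iii) *The trajectory is bounded, and hence converges, under either of the following conditions:*

(B1) $\liminf_{R\to\infty}\eta(R)/R<\infty$;

(B2) *$\mathscr N\neq\emptyset$, and there are $r_1>0$ and a bounded measurable function $\kappa(t)\to0$ such that $\mu(t,r_1)\le(1+\kappa(t))r_1$ for large $t$ and*

$$\int_{t_0}^\infty\omega(t)\exp\Big(-\int_{t_0}^t\omega(s)\kappa(s)\,ds\Big)dt=\infty.$$

*Proof.* (i) Let $\|x(t)\|\le R$ and $\varepsilon>0$. Take $\theta$ from (4.2), and choose $t_1$ so that $2M(R)E(t)\le\theta\varepsilon$ for $t\ge t_1$. For $s\ge0$ put $\lambda(t)=\|x(t+s)-x(t)\|$. By Lemma 2.1,

$$\lambda'\le\|S(t+s)x(t+s)-S(t)x(t)\|-\lambda\le-\theta\lambda+2\theta\varepsilon,\qquad t\ge t_1.$$

Hence $\lambda(t)\le2Re^{-\theta(t-t_1)}+2\varepsilon$, uniformly in $s$. By the Cauchy criterion $x(t)$ converges to some $x^*\in\Omega$. Then

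$$x(t+1)-x(t)=\int_t^{t+1}\big(S(s)x(s)-x(s)\big)\,ds\to Sx^*-x^*, \tag{4.3}$$

so $Sx^*=x^*$. Uniqueness follows from Lemma 4.1.

(ii) Let $x^*\in\mathscr N$ and $\lambda(t)=\|x(t)-x^*\|$, and suppose that $\liminf\lambda(t)<d<\infty$. Put $R=\|x^*\|+d+1$. By Lemmas 2.1 and 4.1, there is $\theta>0$ such that

$$\lambda'\le-\theta d+M(R)E(t)\qquad\text{wherever } d\le\lambda\le d+1.$$

The right side is negative for large $t$, and $\lambda(t)<d$ for some arbitrarily large $t$. By Lemma 2.2(i), $\lambda$ is bounded.

(iii) Assume (B1). There are $L\ge1$ and $R_j\to\infty$ with $M(R_j)\le LR_j$. Put $N=32L$, fix $z\in\Omega$, and let $\lambda(t)=\|x(t)-z\|$. If $R_j\ge2\|z\|$ and $R_j/4\le\lambda\le R_j/2$, then (4.1) applies to $x(t)$ and $z$ with $R=R_j$. Therefore

$$\lambda'\le-\tfrac14\theta_NR_j+\|Sz-z\|+LR_jE(t).$$

Choose $t_1$ so that $LE(t)\le\theta_N/8$ for $t\ge t_1$. Then choose $j$ so that $R_j\ge2\|z\|$, $\|Sz-z\|\le\theta_NR_j/8$ and $\lambda(t_1)\le R_j/4$. Lemma 2.2(i) gives $\lambda\le R_j/4$ on $[t_1,\infty)$.

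Assume (B2), and suppose that the trajectory is unbounded. By (ii), $\lambda(t)=\|x(t)-x^*\|\to\infty$. For large $t$, let $y(t)$ be the point of $[x^*,x(t)]$ at distance $1$ from $x^*$. By Lemma 4.1 and (1.3), there is $\theta>0$ such that

$$\|S(t)y(t)-x^*\|\le1-\theta+o(1).$$

Write $\lambda-1=nr_1+s$ with an integer $n\ge0$ and $0\le s<r_1$. Subdivide $[y(t),x(t)]$ accordingly. By (1.7) and $\kappa\to0$,

$$\|S(t)x(t)-S(t)y(t)\|\le n(1+\kappa)r_1+\mu(t,s)\le\lambda-1+\kappa\lambda+o(1).$$

Lemma 2.1 now gives $\lambda'\le\kappa\lambda-\theta/2$ for large $t$. This contradicts Lemma 2.2(ii). ∎

For the converse we need a flow in Hilbert space which stays away from its only equilibrium. We use the Kirszbraun–Valentine theorem [17]: a nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to all of $H$.

**Lemma 4.3.** *In $H=L^2(\mathbb R)$ there is a mapping $U:H\to H$ with $U0=0$ and $\|Uy-Uz\|<\|y-z\|$ for $y\ne z$, such that the equation $w'=Uw-w$ has a solution on $[2,\infty)$ with $1/2\le\|w(t)\|\le2$.*

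*Proof.* Let $u(s)\in H$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-s)^2}$. Write $u_i=u(s_i)$, $u_i'=u'(s_i)$, $\zeta=s_2-s_1$ and $K=e^{-\zeta^2/2}$. Then

$$\langle u_1,u_2\rangle=K,\qquad\langle u_1',u_2\rangle=-\langle u_1,u_2'\rangle=\zeta K,\qquad\langle u_1',u_2'\rangle=(1-\zeta^2)K.$$

For $t=\sinh s\ge2$ put $b(s)=\exp(e^{-s})$ and

$$y(t)=b(s)u(s),\qquad v(t)=y(t)+\frac{dy}{dt}=b(s)\,\frac{u(s)\sinh s+u'(s)}{\cosh s}.$$

Then $\|v(t)\|=\|y(t)\|=b(s)\in(1,2)$. For $2\le t_1<t_2$,

$$\langle v(t_1),v(t_2)\rangle-\langle y(t_1),y(t_2)\rangle=\frac{b(s_1)b(s_2)K}{\cosh s_1\cosh s_2}\Big[\zeta(\sinh s_2-\sinh s_1)-\zeta^2-(\cosh\zeta-1)\Big].$$

The bracket is nonnegative. Indeed, $\sinh s_2-\sinh s_1\ge\cosh s_1\sinh\zeta\ge2\sinh\zeta$, and $\zeta\sinh\zeta$ majorizes both $\zeta^2$ and $\cosh\zeta-1$. Hence the assignment $0\mapsto0$, $y(t)\mapsto v(t)$ is nonexpansive. Extend it to a nonexpansive mapping $V:H\to H$.

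Let $Q$ be multiplication by $1-\delta e^{-\xi^2}$, where $0<\delta<1$, and put $U=QV$. Since $\|Qf\|<\|f\|$ for $f\ne0$, the mapping $U$ has the first two properties. The identity $\xi^2+(\xi-s)^2=2(\xi-s/2)^2+s^2/2$ gives

$$\|(I-Q)v(t)\|\le C\delta(1+s)e^{-s^2/2}$$

with an absolute constant $C$. As $dt=\cosh s\,ds$, we can choose $\delta$ so that $\int_2^\infty\|(I-Q)v(t)\|\,dt\le1/2$.

Let $w$ solve $w'=Uw-w$, $w(2)=y(2)$. By Lemma 2.1, $\|w\|$ is nonincreasing, and

$$\|w-y\|'\le\|Uw-v\|-\|w-y\|\le\|Uy-v\|=\|(I-Q)v\|.$$

Thus $\|w-y\|\le1/2$, and the bounds on $\|w\|$ follow. ∎

**Theorem 4.4.** *Suppose that* (C) *fails. Then for every $\omega$ as in* (1.2) *there is an admissible family on a closed ball of $L^2(\mathbb R)$ such that $S$ has exactly one fixed point and* (1.2) *has a trajectory with no strong limit.*

*Proof.* Since (C) fails and $\mu\ge0$, there is $N\ge1$ such that

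$$\mu(t,r)\ge(1-\theta(t))r\quad\text{for }t\in T,\ 0\le r\le1/N,\qquad\theta(t):=\min\{1,NE(t)\}. \tag{4.4}$$

After a shift of time we may take $t_0=2$. Choose $R$ with $\eta(R)>0$ and a point $x^*$ with $\|x^*\|=R+1$. Put $\delta=\min\{1,\eta(R)\}/(4N)$, and let $\Omega$ be the closed ball with center $x^*$ and radius $2\delta$. With $U$ and $w$ from Lemma 4.3, define

$$Sy=x^*+\delta\,U\Big(\frac{y-x^*}\delta\Big),\qquad x(t)=x^*+\delta w(t),\qquad S(t)y=(1-\theta(t))Sy+\theta(t)Sx(t).$$

The mappings $S$ and $S(t)$ send $\Omega$ into itself, and $\mathscr N=\{x^*\}$. Since $\operatorname{diam}\Omega\le1/N$, (4.4) gives (1.8). Since $\|y\|\ge R$ on $\Omega$,

$$\|S(t)y-Sy\|\le4\delta NE(t)\le h(t)\eta(\|y\|)+g(t).$$

So the family is admissible.

Finally, $S(t)x(t)=Sx(t)$, so $x(t)$ is a trajectory. A strong limit would be a fixed point by (4.3). This is impossible, because $\|x(t)-x^*\|\ge\delta/2$. ∎

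We now return to the parameters of [1].

**Corollary 4.5.** *Let $\mu$ be given by* (1.9), *and suppose that $\psi(r)>0$ for some arbitrarily small values of $r$.*

(i) *If $\inf_t(k+l+m+h+g)/p=0$, then* (C) *holds.*

(ii) *If $k=l=0$ and $\psi(r)=O(r)$ as $r\to0$, then* (C) *is equivalent to* (1.10).

(iii) *Let $\mathscr N\ne\emptyset$ and $(l+m+h+g)/p\to0$. Suppose that either $k/p\to0$, or $\int\omega k<\infty$ and $\liminf k/p=0$. Then, in any Banach space, every trajectory converges strongly to the unique fixed point.*

*Proof.* (i) Given $N$, fix $r\le1/N$ with $\psi(r)>0$. Since $p$ is bounded, there is $\tau$ at which $NE<1$ and $kr+l\phi(r)+m+NEr<p\psi(r)$. This is (C).

(ii) Sufficiency is (i). Conversely, suppose that $m+E\ge2cp$ on $T$ for some $c>0$. Choose $L$ and $r_0$ so that $\psi(r)\le Lr\le c$ for $r\le r_0$, and let $r\le r_0$. If $m(t)\ge cp(t)$, then $\mu(t,r)\ge r$. Otherwise $E(t)\ge cp(t)$, and $\mu(t,r)\ge(1-LE(t)/c)r$. Hence (C) fails.

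(iii) Condition (C) holds by (i). Take $r_1$ with $\psi(r_1)>0$. Then (B2) holds with $\kappa=0$ in the first case, and with $\kappa=\min\{k,1\}$ in the second. ∎

**Remark 4.6.** Part (iii) contains Theorems 5.1, 5.3, 5.4, 5.5, 5.7 and Corollary 5.8 of [1], with $\psi>0$ on $(0,\infty)$ as in the lemmas on which they rest. Uniform convexity is not needed, and neither are the monotonicity, growth and root conditions on $\psi$ and $\phi$. The hypothesis $\int\omega p=\infty$ is also unnecessary, except that in Theorems 5.4 and 5.5 of [1] we retain its consequence $\liminf k/p=0$.

Condition (C) is weaker than the hypothesis of (i). For example, let $\psi(r)=\sqrt r$, $m=p^2$, $k=l=0$ and $p\to0$. Then $\mu(t,r)=3r/4$ at $r=4p(t)^2$, so (C) holds however slowly $h$ and $g$ vanish.

**Remark 4.7.** As a condition on $\eta$ alone, (B1) cannot be weakened. Let $\eta(R)/R\to\infty$, $\omega\equiv1$, $t_0=1$ and $\Omega=[0,\infty)$. Put $p=t^{-2}$, $k=c(1+\sin t)/t$ with $c>0$, and

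$$Sx=x-1+e^{-x},\qquad S(t)x=k(t)x+\int_0^x\min\{1-e^{-s},\,1-p(t)\}\,ds.$$

Then $S0=0$, and (1.4) holds with $\psi(r)=r$ and $l=m=0$. Also

$$|S(t)x-Sx|\le kx+p\max\{0,\,x-2\ln t\}.$$

So (1.3) holds with $h=g=k\delta(1)+p\delta(t)$, where $\delta(t)=\sup_{x\ge2\ln t}x/(1+\eta(x))\to0$. Along the zeros of $k$ we have $(k+h+g)/p\to0$, so (C) holds.

On the other hand, $x'\ge(k-p)x-1$ and $\int_1^t(k-p)=c\ln t+O(1)$. For $c>1$, all trajectories with large $x(1)$ therefore tend to infinity. For $c\le1$, (B2) holds with $\kappa=k$. Thus the test (B2) is exact in this example.

## 5. Dynamical Systems with Weakly Contractive Approximations: Exact Estimates

**Theorem 5.1.** *Assume* (R), *and let $a,\lambda_0\ge0$. Let $\rho$ be the maximal solution of* (2.2), *with $D$ defined by* (2.3). *For every admissible family, every $x^*\in\mathscr N$ with $\|x^*\|\le a$, and every trajectory with $\|x(t_0)-x^*\|\le\lambda_0$,*

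$$\|x(t)-x^*\|\le\rho(t)\qquad\forall t\in T. \tag{5.1}$$

*Every nonzero Banach space contains an admissible family, a fixed point and a trajectory of this kind for which* (5.1) *is an equality for all $t\in T$.*

*Proof.* Write $S(\infty)=S$. Given $x\in\Omega$, write $x=x^*+\lambda v$ with $\lambda=\|x-x^*\|$ and $\|v\|=1$ (or $v=0$ if $\lambda=0$). To a point $(r,\tau)$ with $r\le\lambda$ assign the vector $S(\tau)(x^*+rv)$. The point $(0,\infty)$ receives $x^*$.

By (1.3), (1.8) and the nonexpansiveness of $S$, each step of a path moves the assigned vector by at most the cost of the step. Consequently

$$\|S(t)x-x^*\|\le D(t,\|x-x^*\|). \tag{5.2}$$

By Lemma 2.1, $\|x(t)-x^*\|$ satisfies (2.1). Lemmas 2.3 and 2.4 now give (5.1).

For the equality, take a unit vector $v$ and the ray $\Omega=\{(a+r)v:r\ge0\}$. Define

$$S(t)\big((a+r)v\big)=\big(a+D(t,r)\big)v,\qquad t_0\le t\le\infty.$$

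The inequalities (2.4) show that this family satisfies (1.8) and (1.3). The point $x^*=av$ is fixed by $S=S(\infty)$, and $x(t)=(a+\rho(t))v$ is a trajectory. ∎

Thus the worst case is the same in all nonzero Banach spaces. If $h\equiv0$ and $\mu$ is concave in $r$, it is given by the explicit equation (3.2). For the data (3.3) with $\min\{\beta,\gamma\}>\alpha$, its exact order is the $t^{-q}$ of Lemma 3.3. For the remaining exponents in (3.3), condition (C) fails by Corollary 4.5(ii).

Finally, consider (1.1). Here Definitions 1.1 and 1.2 and formula (2.3) are read with $T=\{1,2,\dots\}$ and $S(n)=S_n$.

**Theorem 5.2.** *Let $0<\omega_n\le1$ and $\sum\omega_n=\infty$.*

(i) *Condition* (C) *holds if and only if, for every admissible family and every $x^*\in\mathscr N$, each bounded sequence generated by* (1.1) *converges to $x^*$.*

(ii) *Let each $\mu(n,\cdot)$ be nondecreasing, and define*

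$$\rho_1=\lambda_0,\qquad\rho_{n+1}=(1-\omega_n)\rho_n+\omega_nD(n,\rho_n).$$

*If $x^*\in\mathscr N$, $\|x^*\|\le a$ and $\|x_1-x^*\|\le\lambda_0$, then $\|x_n-x^*\|\le\rho_n$ for all $n$. In every nonzero Banach space, one admissible family gives equality for all $n$.*

*Proof.* Put $\lambda_n=\|x_n-x^*\|$. Then

$$\lambda_{n+1}\le(1-\omega_n)\lambda_n+\omega_n\|S_nx_n-x^*\|. \tag{5.3}$$

(i) Assume (C), and let $\{x_n\}$ be bounded. For each $\varepsilon>0$, (4.2) and (5.3) give $\lambda_{n+1}\le(1-\theta\omega_n)\lambda_n+2\theta\omega_n\varepsilon$ for large $n$. Hence $\limsup\lambda_n\le2\varepsilon$.

If (C) fails, take $\Omega$ and $\theta(n)$ as in the proof of Theorem 4.4, and a point $x_1\in\Omega$. Let $S=I$ and $S_ny=(1-\theta(n))y+\theta(n)x_1$. This family is admissible by the same estimates. The sequence is constant, so it does not converge to any fixed point other than $x_1$.

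(ii) The proofs of (2.4) and (5.2) do not use the continuity of $\mu$, $h$ or $g$. The function $r\mapsto(1-\omega_n)r+\omega_nD(n,r)$ is nondecreasing, so the bound follows from (5.3) by induction. The family on the ray in Theorem 5.1 gives equality. ∎
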